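# Distributed 1-Bit Reconstruction with a Squared Cosine Penalty: Exact Optimality and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Qin, Sun and Zhu (2025) reconstruct related signals from distributed 1-bit measurements by coupling local least squares problems through pairwise squared cosines. We ask whether the square is the right choice: does some regularization parameter extract all the information that the nodes share? We determine the exact limit of the global optimizers of this nonconvex problem for many nodes, with local sample size proportional to the dimension. When individual bits are very noisy, the answer is sharp. If the signals are at most $60^\circ$ apart, one parameter makes the estimator Bayes optimal for all node types at once, although the channels are unequal and their qualities are not supplied to the nodes. No power of the cosine in $[1,2)$ has this property. At every larger angle, optimality fails for sufficiently weak channels. The regularization path jumps over the optimal solution, and up to half of the attainable squared correlation is lost. A jump occurs at every sampling ratio once the similarity is small. Taking the square root of the total penalty removes the jump and restores Bayes optimality at every angle.

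## 1 Introduction

One-bit compressive sensing (Boufounos and Baraniuk, 2008) retains only the sign of each measurement. The scale of the signal is lost, but least squares still recovers its direction under noise and sign flips (Huang et al., 2018). Chen and Zhu (2023) studied sensors that observe one signal through channels of different quality. Li et al. (2025) allowed the signals to differ as well. They rewarded the squared cosine between every pair of estimates, and argued that the resulting correction adapts to each node's signal-to-noise ratio (SNR).

A main reason for the square is its invariance under sign reversals. The absolute cosine and many other functions have the same invariance, so the choice raises a question. *With its best regularization parameter, does the squared cosine penalty attain the best possible accuracy at every node, and how similar must the signals be for it to do so?*

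Convergence rates cannot settle this. The bounds of Li et al. (2025), and the minimax rates of Li et al. (2026) for a subspace version, hold up to constants. When the local SNR is bounded, the whole benefit of collaboration is a constant factor. Exact risks are available for convex Euclidean couplings (Cheng et al., 2021; Alrashdi et al., 2026; Schnoor et al., 2026), and a tuned Euclidean penalty is Bayes optimal in a Gaussian mean model (Liu et al., 2022). Gu et al. (2022) analyze angle-based transfer from a fixed source estimate through a convex surrogate. To our knowledge, no exact analysis exists for the joint nonconvex cosine problem.

Our contributions are the following.

1. Theorem 3.1 reduces the global optimizers to an explicit problem with two free variables per node type. It holds for data-dependent tuning and for any relative growth of the dimension and the number of nodes.
2. Theorem 3.2 shows that, for weak channels, the squared cosine is Bayes optimal in every network if and only if the pairwise cosine is at least $1/2$. It gives the exact failure region and loss for equal channels, and a square-root penalty that is always optimal.
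3. Theorem 3.3 shows that the jump and the threshold $1/2$ also appear at every fixed sampling ratio.

The single-node calculation uses the Gaussian comparison method of Gordon (1988) and Thrampoulidis, Oymak and Hassibi (2015), first applied to nonlinear measurements by Thrampoulidis, Abbasi and Hassibi (2015). Our low-rank truncation of the penalty is in the spirit of Frieze and Kannan (1999). The jump resembles the first-order transition in the liquid crystal model of Maier and Saupe (1959), whose interaction is also a squared cosine.

Section 2 introduces the estimators, Section 3 states the results, Section 4 evaluates the formulas, and Section 5 concludes. The appendices contain the proofs, which use no result of Li et al. (2025).

## 2 Methodology development

### 2.1 Problem setup

Node $j=1,\dots,m$ holds $X_j\in\mathbb R^{p\times n}$ and observes

$$y_j=\xi_j\odot\operatorname{sign}(X_j^{\mathsf T}\beta_j^*+\varepsilon_j),\qquad \|\beta_j^*\|=1 .$$

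The entries of $\varepsilon_j$ have variance $\sigma_j^2$. Those of $\xi_j$ equal $1$ with probability $q_j\ne1/2$ and $-1$ otherwise. The *accuracy* of a unit vector $u$ at node $j$ is $(u^{\mathsf T}\beta_j^*)^2$. Our objectives are unchanged when $y_j$ is replaced by $-y_j$, so we take $q_j>1/2$ without loss of generality.

### 2.2 Cosine aggregation and a square-root variant

Let $L_j(\beta)=\|y_j-X_j^{\mathsf T}\beta\|^2/n$. Cosines do not depend on scale, so we optimize the scale out and put

$$f_j(u)=1-\min_{\tau\in\mathbb R}L_j(\tau u)\in[0,1].$$

We study the global maximizers $\hat u=(\hat u_1,\dots,\hat u_m)$, over unit vectors, of

$$F_\lambda(u)=\frac1m\sum_j f_j(u_j)+\frac\lambda2R(u).\tag{2.1}$$

Here $R$ is one of

$$R_r(u)=\frac1{m^2}\sum_{j,l}|u_j^{\mathsf T}u_l|^r\quad(1\le r\le2),\qquad R_{\rm root}(u)=2\sqrt{R_2(u)} .$$

The choice $R=R_2$ is the estimator of Li et al. (2025, problem (2.2)). The gradient of $R_{\rm root}$ is that of $R_2$ divided by the scalar $\sqrt{R_2}$.

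## 3 Theoretical guarantees

We work under four conditions.

- **(C1)** The entries of $X_j$ are standard normal, and those of $\varepsilon_j$ are centered normal. Designs, noises, flips and signals are independent, as are the entries of each design, noise and flip array.
- **(C2)** For a unit vector $e$ and a constant $c\in(0,1)$, we have $\beta_j^*=\sqrt c\,e+\sqrt{1-c}\,\zeta_j$. The $\zeta_j$ are independent and uniform on the unit sphere of $e^\perp$.
- **(C3)** As $p\to\infty$, we have $m\to\infty$ at any rate and $p/n\to\gamma\in(0,1)$.
- **(C4)** Each node has a type $t(j)$ from a fixed finite set. Nodes of type $t$ have channel parameters $(\sigma_t,q_t)$ and limiting proportion $\pi_t>0$.

Under (C2), the cosine between any two signals tends to $c$. Thus $c$ plays the role of $\cos\theta$ in Li et al. (2025). A node of type $t$ satisfies $E(X_jy_j\mid\beta_j^*)/n=a_t\beta_j^*$, where

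$$a_t=(2q_t-1)\{\pi(1+\sigma_t^2)/2\}^{-1/2},\qquad 0<a_t^2\le2/\pi .$$

### 3.1 Exact limit of the estimator

Let $\Delta$ be the simplex of points $z=(x,s,w)\ge0$ with $x+s+w=1$. The coordinates will be the squared lengths of an estimate along the common direction, along the node's own direction, and in the remaining directions. Define

$$A(z)=\{\sqrt{cx}+\sqrt{(1-c)s}\}^2,\qquad J(U,V)=\sin^2(\arcsin\sqrt U+\arcsin\sqrt V),$$

and $g_t(z)=J(a_t^2A(z),\gamma w)$. For a family $\mathbf z=(z_t)$ in $\Delta$, put $\bar x=\sum_t\pi_tx_t$ and

$$\Psi_\lambda(\mathbf z)=\sum_t\pi_tg_t(z_t)+\frac\lambda2\mathcal R(\mathbf z),\qquad \mathcal R_r=\Big(\sum_t\pi_tx_t^{r/2}\Big)^2,\qquad \mathcal R_{\rm root}=2\bar x .$$

Let $\mathcal Z_\lambda$ be the set of maximizers of $\Psi_\lambda$. Let $\mathcal Z_\infty$ consist of the single family with all $z_t=(1,0,0)$.

**Theorem 3.1 (Exact asymptotics).** *Under (C1)–(C4), the following holds almost surely. For every sequence $\lambda_p\to\lambda\in[0,\infty]$, possibly depending on the data, and all maximizers $\hat u$ of $F_{\lambda_p}$,*

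$$\min_{\mathbf z\in\mathcal Z_\lambda}\ \frac1m\sum_j\Big\{\big|(\hat u_j^{\mathsf T}\beta_j^*)^2-A(z_{t(j)})\big|+\big|(\hat u_j^{\mathsf T}e)^2-x_{t(j)}\big|\Big\}\longrightarrow0 .$$

In particular, no tuning rule achieves a limiting average accuracy above

$$\mathcal A(R)=\max_{\lambda\in[0,\infty]}\ \max_{\mathbf z\in\mathcal Z_\lambda}\ \sum_t\pi_tA(z_t).$$

### 3.2 Optimality for weak channels

We now consider many measurements that are individually very noisy. In the *weak-channel limit*, taken after (C3), we let $\gamma\to0$ and $\sigma_t\to\infty$. The quantities $c,q_t,\pi_t$ stay fixed, and $a_t^2/\gamma\to\nu_t\in(0,\infty)$. We call $\nu_t$ the SNR of type $t$. Set

$$D_t=1+(1-c)\nu_t,\qquad A_t^*=1-\frac{1-c}{D_t},\qquad x_t^*=\cos^2\phi_t^*=\frac c{A_t^*},$$

with $\phi_t^*\in(0,\pi/2)$, and let $\bar x^*=\sum_t\pi_tx_t^*$.

**Proposition 3.1 (Bayes bound).** *In the weak-channel limit, no estimator has expected accuracy above $A_t^*$ at a node of type $t$. This holds even if it is given all the data, the vector $e$, and all channel parameters.*

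Call a penalty with parameter $\lambda$ *Bayes optimal* if $A(z_t)\to A_t^*$ for every $t$, uniformly over $\mathbf z\in\mathcal Z_\lambda$.

**Theorem 3.2 (Sharp similarity threshold).** *In the weak-channel limit:*

*(a) If $2cD_t>1$ for every $t$, then $R_2$ with $\lambda=\gamma/\{(1-c)\bar x^*\}$ is Bayes optimal.*

*(b) If there is one type and $2cD<1$, then*

$$\mathcal A(R_2)\to A^*\max_\pm\cos^2(\phi_\pm-\phi^*)<A^* .$$

*Here $\phi_-<\phi_+$ are the solutions in $(0,\pi/2)$ of*

$$\sin2\phi=\frac{2\sqrt{c\nu D}}{1+(1-2c)\nu}.$$

*(c) If $1\le r<2$ and the $\nu_t$ are not all equal, then $\limsup\mathcal A(R_r)<\sum_t\pi_tA_t^*$.*

*(d) For every $c$ and all $\nu_t$, the penalty $R_{\rm root}$ with $\lambda=\gamma/(1-c)$ is Bayes optimal.*

*Consequently, the squared cosine can be tuned to be Bayes optimal in every network if and only if $c\ge1/2$.*

Parts (a) and (c) give an exact form to the SNR adaptivity proposed by Li et al. (2025), and show that it singles out the square. Part (b) shows that the same penalty fails whenever $\nu<(1-2c)/\{2c(1-c)\}$.

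The loss in (b) can be large. The proof shows that $\phi_-<\phi^*<\phi_+=\pi/2-\phi_-$, so the efficiency is at least $1/2$. It tends to $1/2$ as $c=\nu\to0$, because then $\phi_-\to0$ and $\phi^*\to\pi/4$. The parameter in (d), by contrast, does not involve the channels at all.

#### 3.2.1 The perspective of penalized fit as accuracy

In the weak-channel limit, $g_t(z)/\gamma\to\{\sqrt{\nu_tA(z)}+\sqrt w\}^2$ uniformly. Write $x=\cos^2\phi$. By the Cauchy–Schwarz inequality, the best split of $s+w=\sin^2\phi$ has $s=(1-c)\nu_tw$. The fit and the accuracy then become

$$H_t(\phi)=\{\sqrt{c\nu_t}\cos\phi+\sqrt{D_t}\sin\phi\}^2,$$

$$A_t(\phi)=\{\sqrt c\cos\phi+(1-c)\sqrt{\nu_t/D_t}\,\sin\phi\}^2=A_t^*\cos^2(\phi-\phi_t^*).$$

Expanding the squares gives

$$H_t(\phi)+\frac{\cos^2\phi}{1-c}=1+\frac{D_t}{1-c}A_t(\phi).\tag{3.1}$$

Thus, with weight $1/(1-c)$ on the squared cosine to $e$, the penalized fit is an increasing affine function of the unobserved accuracy. The weight is the same for every SNR. The root penalty applies this weight directly. The penalty $R_2$ applies a weight proportional to $\bar x$, which grows as the estimates align, and this feedback can make the path jump.

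### 3.3 The phase transition at a fixed sampling ratio

**Theorem 3.3 (Discontinuity and its removal).** *Fix $\gamma\in(0,1)$ and let $\mu=\min(\gamma,1-\gamma)$.*

*(a) Take $R=R_2$, arbitrary channels, and $c\le10^{-4}\mu^4$. Almost surely, for all large $p$, the alignment $m^{-1}\sum_j(\hat u_j^{\mathsf T}e)^2$ avoids $[\mu/8,\mu/4]$ for every $\lambda\geq 0$ and every maximizer. For some $\lambda\le4$, there are two maximizers on opposite sides of this interval.*

*(b) For $R_{\rm root}$, the set $\mathcal Z_\lambda$ is a single point depending continuously on $\lambda$. This path contains every limiting solution for $R_2$. Hence $\mathcal A(R_{\rm root})\ge\mathcal A(R_2)$.*

*(c) With one type and any fixed $c$, as $a\to0$,*

$$\mathcal A(R_{\rm root})=c+(1-c)^2\frac{a^2}\gamma+o(a^2),$$

$$\mathcal A(R_2)=c+\{(1-c)^2-(1-2c)_+^2\}\frac{a^2}\gamma+o(a^2).$$

By (a), the uniqueness asserted in Theorem 3.1 of Li et al. (2025) cannot hold for the optimal directions at all $\lambda$. By (c), the threshold $c=1/2$ is not an artifact of letting $\gamma\to0$.

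## 4 Numerical illustration

The table evaluates the weak-channel formulas for one type. Separate least squares ($\lambda=0$) has accuracy $\nu/(1+\nu)$, and full consensus ($\lambda=\infty$) has accuracy $c$.

| $c$ | $\nu$ | Separate | Consensus | Best $R_2$ | $R_{\rm root}$ and Bayes bound |
|---|---|---|---|---|---|
| 0.10 | 0.10 | 0.091 | 0.100 | 0.116 | 0.174 |
| 0.15 | 0.25 | 0.200 | 0.150 | 0.204 | 0.299 |
| 0.25 | 0.50 | 0.333 | 0.250 | 0.394 | 0.455 |
| 0.50 | 0.50 | 0.333 | 0.500 | 0.600 | 0.600 |

In the second row, the best-tuned squared cosine obtains about 4% of the available improvement over separate least squares.

## 5 Conclusions

For weak channels, the square is the only power in $[1,2]$ that adapts exactly to unequal SNRs. It does so in every network precisely when the signals are at most $60^\circ$ apart. A square root outside the sum keeps the adaptivity and removes this restriction.

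Our results concern global optimizers, isotropic designs and equal sample sizes. Bayes optimality is proved only in the weak-channel limit. At fixed $\gamma$ and with equal channels, we do not know whether $c\ge1/2$ implies $\mathcal A(R_2)=\mathcal A(R_{\rm root})$ beyond the order given in Theorem 3.3(c).

## Appendix A: Technical lemmas

Besides Bernstein's inequality, we use three standard facts.

- The singular values of an $N\times d$ standard Gaussian matrix lie between $\sqrt N-\sqrt d-h$ and $\sqrt N+\sqrt d+h$ with probability at least $1-2e^{-h^2/2}$.
- If $\zeta$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\Pr(|v^{\mathsf T}\zeta|>h)\le2e^{-dh^2/2}$.
- **Gaussian min-max theorem** (Thrampoulidis, Oymak and Hassibi, 2015). Let $G,\mathbf h_1,\mathbf h_2$ be standard Gaussian and let $\psi$ be continuous. With $b$ and $\eta$ ranging over compact sets, put
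$$P=\min_b\max_\eta\{\eta^{\mathsf T}Gb+\psi(b,\eta)\},$$
$$P'=\min_b\max_\eta\{\|b\|\mathbf h_1^{\mathsf T}\eta+\|\eta\|\mathbf h_2^{\mathsf T}b+\psi(b,\eta)\}.$$
Then $\Pr(P<h)\le2\Pr(P'\le h)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(P>h)\le2\Pr(P'\ge h)$.

All arguments of $J$ below satisfy $U+V\le\max(2/\pi,\gamma)<1$.

**Lemma A.1.** *On $\{U,V\ge0,\ U+V<1\}$, the function $J$ is concave and strictly increasing in each argument. Each $g_t$ is strictly concave on $\Delta$.*

*Proof.* Write $U=\sin^2\alpha$ and $V=\sin^2\omega$. Then $\alpha+\omega<\pi/2$, which gives monotonicity. For $UV>0$,

$$J_{UU}=-\frac{2\sin2\omega}{\sin^32\alpha},\qquad J_{VV}=-\frac{2\sin2\alpha}{\sin^32\omega},\qquad J_{UV}=\frac{2\cos(2\alpha+2\omega)}{\sin2\alpha\,\sin2\omega}.$$

This Hessian is negative definite, and concavity extends to the boundary by continuity. Since $A$ is concave, so is $g_t$.

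Suppose $g_t$ is affine on a nondegenerate segment. Strict monotonicity of $J$ forces $A$ to be affine there, so the vectors $(x,s)$ at the endpoints are linearly dependent. The endpoints therefore have different values of $w$. Inside the segment, $0<w<1$ and $A>0$. Thus $J$ is affine on a nondegenerate segment where its Hessian is negative definite, a contradiction. ∎

**Lemma A.2.** *Fix $k$ and $\epsilon>0$, and condition on $\beta_j^*$ at a node of type $t$. For large $p$, each statement below holds with probability at least $1-Ce^{-p/C}$, where $C$ does not depend on $p$, $j$ or $M$.*

*(i) Given a subspace $M\ni\beta_j^*$ of dimension at most $k+2$, all unit vectors $u$ satisfy*

$$f_j(u)\le J\big(a_t^2(u^{\mathsf T}\beta_j^*)^2,\ \gamma\operatorname{dist}^2(u,M)\big)+\epsilon .$$

*(ii) Given $z\in\Delta$, some unit vector $u$ satisfies $u^{\mathsf T}e\ge\sqrt x$ and $f_j(u)\ge g_t(z)-\epsilon$.*

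*Proof.* Drop the subscripts, and write $\beta=\beta_0+b$ with $\beta_0\in M$ and $b\perp M$. The restriction of $X^{\mathsf T}$ to $M^\perp$ is a standard Gaussian matrix $G$, independent of $v=y-X^{\mathsf T}\beta_0$. Moreover,

$$\sqrt{nL(\beta)}=\max_{\|\eta\|\le1}\eta^{\mathsf T}(v-Gb).$$

Condition on $v$ and apply the min-max theorem. When $b$ ranges over the sphere of radius $d$, the auxiliary value is $(\|v+d\mathbf h_1\|-d\|\mathbf h_2\|)_+$. Over the ball of radius $d$, it is at most this value. By Bernstein's inequality, this value divided by $\sqrt n$ concentrates exponentially at $\Lambda_+$, where

$$\Lambda(\beta_0,d)=(1-2a\beta_0^{\mathsf T}\beta^*+\|\beta_0\|^2+d^2)^{1/2}-d\sqrt\gamma .$$

So for any fixed $\epsilon'>0$, with the stated probability, $\sqrt L\ge\Lambda-\epsilon'$ on the whole sphere, and $\sqrt L\le\Lambda_++\epsilon'$ somewhere in the ball.

For a unit vector $u$, put $\sin\alpha=a|u^{\mathsf T}\beta^*|$ and $\sin\omega=\sqrt\gamma\operatorname{dist}(u,M)$. At $\beta=\pm\tau u$ with $\tau\ge0$, the Cauchy–Schwarz inequality gives

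$$\Lambda\ge\{\cos^2\alpha+(\tau-\sin\alpha)^2\}^{1/2}-\tau\sin\omega\ge\cos(\alpha+\omega).\tag{A.1}$$

Equality holds when $\beta^{\mathsf T}\beta^*\ge0$ and $\tau=\sin\alpha+\cos\alpha\tan\omega$.

For (i), the best multiple $\beta$ of $u$ satisfies $\|X^{\mathsf T}\beta\|\le\sqrt n$. Since $\gamma<1$, the singular value bounds show that $\|\beta\|$ is bounded and that $\sqrt L$ is Lipschitz with a bounded constant. A finite net in the at most $k+3$ variables $(\beta_0,d)$ therefore makes the lower bound uniform. Now apply (A.1).

For (ii), take $M=\operatorname{span}(e,\zeta)$, $\sin\alpha=a\sqrt{A(z)}$ and $\sin\omega=\sqrt{\gamma w}$. Let $\tau>0$ be the equality value in (A.1), and set $\beta_0=\tau(\sqrt x\,e+\sqrt s\,\zeta)$ and $d=\tau\sqrt w$. The ball contains a point with $\sqrt{L(\beta)}\le\cos(\alpha+\omega)+\epsilon'$. For small $\epsilon'$ this point is nonzero, since $L(0)=1$. As $\|\beta\|\le\tau$, the vector $u=\beta/\|\beta\|$ has the required properties. ∎

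## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 3.1

**Step 1: a lower bound on the optimal value.** Fix $\mathbf z$ and $\epsilon>0$. Choose $u_j$ by Lemma A.2(ii), taking $u_j=e$ where that statement fails. By Markov's inequality and the Borel–Cantelli lemma, almost surely at most $\epsilon m$ nodes fail for large $p$.

Write $u_j=b_je+v_j$ with $b_j\ge0$ and $v_j\perp e$. By convexity,

$$|u_j^{\mathsf T}u_l|^r\ge(b_jb_l)^r+r(b_jb_l)^{r-1}v_j^{\mathsf T}v_l .$$

The last terms sum to $r\|\sum_jb_j^{r-1}v_j\|^2\ge0$. Hence $R(u)\ge\mathcal R(\mathbf z)-o(1)$ for each of our penalties. Let $\mathbf z$ and $\epsilon$ range over countable dense sets. Almost surely, whenever $\lambda_p\to\lambda<\infty$,

$$\liminf_p\ \max F_{\lambda_p}\ge\max\Psi_\lambda .\tag{B.1}$$

**Step 2: control of all low-dimensional subspaces.** Fix $k$ and $\epsilon$. Take a $k^{-1/2}$-net of the unit sphere with at most $(3\sqrt k)^p$ points. Let $\mathcal E$ be the family of subspaces spanned by $e$ and $k$ net points.

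Call node $j$ *bad* for $E\in\mathcal E$ if $\|P_E\zeta_j\|>\epsilon$ or if Lemma A.2(i) fails for $M=E+\mathbb R\zeta_j$. For fixed $E$, these events are independent across nodes and have probability at most $Ce^{-p/C}$. The probability that some $E$ has more than $\epsilon m$ bad nodes is therefore at most

$$(3\sqrt k)^{kp}\,2^m\,(Ce^{-p/C})^{\epsilon m}.$$

Since $m\to\infty$, this is eventually below $e^{-p}$. Almost surely, for large $p$, every $E$ has at most $\epsilon m$ bad nodes.

**Step 3: an upper bound for every configuration.** Given unit vectors $u_j$, let $Q=m^{-1}\sum_ju_ju_j^{\mathsf T}$, which has trace one. Choose $E\in\mathcal E$ using net approximations to the top $k$ eigenvectors of $Q$, and let $\Pi=I-P_E$.

A unit vector orthogonal to $E$ has inner product at most $k^{-1/2}$ in absolute value with each of these eigenvectors. All other eigenvalues are at most $1/k$. Thus $\|\Pi Q\Pi\|_{\rm op}\le2/k$, and

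$$\frac1{m^2}\sum_{j,l}|u_j^{\mathsf T}\Pi u_l|\le\|\Pi Q\Pi\|_F\le\sqrt{2/k}.\tag{B.2}$$

Define $z_j\in\Delta$ by $x_j=\|P_Eu_j\|^2$ and $w_j=\operatorname{dist}^2(u_j,E+\mathbb R\zeta_j)$. Let $\tilde z_t$ be the average of the $z_j$ over type $t$. We have

$$|u_j^{\mathsf T}u_l|^r\le(x_jx_l)^{r/2}+2|u_j^{\mathsf T}\Pi u_l|,\qquad |u_j^{\mathsf T}\zeta_j|\le\sqrt{s_j}+\|P_E\zeta_j\|.$$

Let $k\to\infty$ and $\epsilon\to0$ slowly. Step 2, (B.2) and the concavity of $x^{r/2}$ give bounded errors $\epsilon_j\ge0$, with average tending to zero, such that

$$|u_j^{\mathsf T}\beta_j^*|\le\sqrt c\,|u_j^{\mathsf T}e|+\sqrt{(1-c)s_j}+\epsilon_j,\qquad |u_j^{\mathsf T}e|\le\sqrt{x_j},\tag{B.3}$$

$$f_j(u_j)\le J\big(a_{t(j)}^2(u_j^{\mathsf T}\beta_j^*)^2,\gamma w_j\big)+\epsilon_j,\qquad R(u)\le\mathcal R(\tilde{\mathbf z})+o(1).\tag{B.4}$$

By Lemma A.1 and Jensen's inequality, up to $o(1)$ terms,

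$$\frac1m\sum_jf_j(u_j)\le\frac1m\sum_jJ\big(a_{t(j)}^2(u_j^{\mathsf T}\beta_j^*)^2,\gamma w_j\big)\le\frac1m\sum_jg_{t(j)}(z_j)\le\sum_t\pi_tg_t(\tilde z_t).\tag{B.5}$$

**Step 4: the inequalities are tight.** Suppose $\lambda<\infty$ and take $u=\hat u$. By (B.1), (B.4) and (B.5), we have $\operatorname{dist}(\tilde{\mathbf z},\mathcal Z_\lambda)\to0$, and each inequality in (B.5) is asymptotically an equality.

Tightness of the last inequality, with strict concavity on the compact set $\Delta$, gives $m^{-1}\sum_j\|z_j-\tilde z_{t(j)}\|\to0$. Tightness of the middle one, with strict monotonicity of $J$ and (B.3), gives

$$\frac1m\sum_j\big|(\hat u_j^{\mathsf T}\beta_j^*)^2-A(z_j)\big|\to0 .$$

Since $c>0$, (B.3) then forces $m^{-1}\sum_j|(\hat u_j^{\mathsf T}e)^2-x_j|\to0$. This proves the claim for finite $\lambda$.

If $\lambda=\infty$, compare $\hat u$ with the constant configuration $u_j=e$, which maximizes $R$. The comparison gives

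$$R(\hat u)\ge\max R-2/\lambda_p,\qquad \sum_jf_j(\hat u_j)\ge\sum_jf_j(e).$$

The first inequality and (B.4) imply $\tilde z_t\to(1,0,0)$. The second, with Lemma A.2(ii) at $z=(1,0,0)$, again makes (B.5) tight. The same argument finishes the proof. ∎

### B.2 Proof of Proposition 3.1

Given $e$ and the channel parameters, the other nodes are independent of node $j$. We therefore consider one node and drop subscripts. Up to a constant, its log-likelihood is $\sum_i\chi\big(y_i(X^{\mathsf T}\beta)_i/\sigma\big)$, where

$$\chi(v)=\log\{1+(2q-1)(2\Phi(v)-1)\}=\kappa v-\tfrac12\kappa^2v^2+O(\min\{|v|^3,v^2\}).$$

Here $\Phi$ is the normal distribution function and $\kappa=(2q-1)\sqrt{2/\pi}$. In the weak-channel limit, $n/\sigma^2=O(p)$.

With probability tending to one, two bounds hold for all unit vectors $\beta$.

- We have $\big|\|X^{\mathsf T}\beta\|^2-n\big|\le4n\sqrt\gamma$. In particular, for small $\gamma$, at most $4n/\sigma$ entries of $X^{\mathsf T}\beta$ exceed $\sqrt\sigma$ in absolute value.
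- The squares of those entries sum to at most $C(p+n\sigma^{-1}\log\sigma)$. This follows from the singular value bound and a union bound over all sets of $\lceil4n/\sigma\rceil$ columns of $X$.

The total remainder in the expansion is thus at most

$$C\sigma^{-2}\big(n\sigma^{-1/2}+p+n\sigma^{-1}\log\sigma\big).$$

The quadratic term varies by $O(p\sqrt\gamma)$ over the sphere. Hence the log-likelihood equals $\kappa\sigma^{-1}(Xy)^{\mathsf T}\beta$ plus a constant, with uniform error at most $\delta p/2$. Here $\delta>0$ is deterministic and tends to zero with $\gamma$.

Let $v$ be the normalized projection of $Xy$ onto $e^\perp$. The posterior density of $\zeta$ is at most $e^{\delta p}$ times a probability density that depends only on $v^{\mathsf T}\zeta$. Under the latter, the component of $\zeta$ orthogonal to $v$ has a uniform direction in $p-2$ dimensions.

Let $u'$ be the component of any estimate $\tilde u$ orthogonal to $e$ and $v$. The posterior probability that $|u'^{\mathsf T}\zeta|>2\sqrt\delta$ is at most $2e^{\delta p-2\delta(p-2)}$, which tends to zero. With probability tending to one, the Cauchy–Schwarz inequality therefore gives

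$$|\tilde u^{\mathsf T}\beta^*|\le\{c+(1-c)(v^{\mathsf T}\zeta)^2\}^{1/2}+2\sqrt\delta .$$

By the law of large numbers, the projection of $Xy/n$ onto $\operatorname{span}(e,\zeta)$ approaches $a\beta^*$, and the squared norm of the remaining part tends to $\gamma$. Thus

$$(v^{\mathsf T}\zeta)^2\to\frac{a^2(1-c)}{a^2(1-c)+\gamma}$$

in probability. As $\gamma\to0$, the right side tends to $(1-c)\nu/D$. Finally, $c+(1-c)^2\nu/D=A^*$. ∎

### B.3 Proof of Theorem 3.2

Suppose $\lambda/\gamma\to\ell$. By the uniform convergence in Section 3.2.1, every limit point of $\mathcal Z_\lambda$ corresponds to a maximizer of

$$\Psi^0_\ell(\boldsymbol\phi)=\sum_t\pi_tH_t(\phi_t)+\frac\ell2\mathcal R,\qquad \phi_t\in[0,\pi/2].$$

For $\ell=\infty$, the limit is $\phi_t=0$ for all $t$. The accuracy of type $t$ is $A_t^*\cos^2(\phi_t-\phi_t^*)$.

**Part (d).** Here $\Psi^0_\ell=\sum_t\pi_t\{H_t(\phi_t)+\cos^2\phi_t/(1-c)\}$. By (3.1), its unique maximizer is $\boldsymbol\phi^*$.

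**Part (a).** Take $\ell=1/\{(1-c)\bar x^*\}$ and expand $\bar x^2$ about $\bar x^*$. By (3.1) and $A_t^*=c/x_t^*$,

$$(1-c)\{\Psi^0_\ell(\boldsymbol\phi^*)-\Psi^0_\ell(\boldsymbol\phi)\}=\sum_t\pi_t\frac{cD_t}{x_t^*}\sin^2(\phi_t-\phi_t^*)-\frac{(\bar x-\bar x^*)^2}{2\bar x^*}.$$

We have $|x_t-x_t^*|=|\sin(\phi_t+\phi_t^*)\sin(\phi_t-\phi_t^*)|$. The Cauchy–Schwarz inequality gives

$$\frac{(\bar x-\bar x^*)^2}{\bar x^*}\le\sum_t\pi_t\frac{(x_t-x_t^*)^2}{x_t^*}\le\sum_t\pi_t\frac{\sin^2(\phi_t-\phi_t^*)}{x_t^*}.$$

So $\boldsymbol\phi^*$ is the unique maximizer when every $cD_t>1/2$.

**Part (b).** Put $b_1=1+(1-2c)\nu$, $b_2=2\sqrt{c\nu D}$ and $W=\frac12\sin2\phi$. Since $x^2=x-W^2$,

$$\Psi_\ell^0=D+(\ell/2-b_1)x+b_2W-\frac\ell2W^2 .$$

Direct substitution gives

$$\sin2\phi^*=\frac{(1-c)b_2}{c+(1-c)\nu},\qquad (1-c)b_1-\{c+(1-c)\nu\}=1-2cD .$$

If $2cD<1$, it follows that $0<b_2/b_1<\sin2\phi^*$. Hence $\phi_\pm$ exist and $\phi_-<\phi^*<\phi_+$.

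At $\ell=2b_1$, the maximizers are given by $W=b_2/(2b_1)$, so they are exactly $\phi_\pm$. Adding the optimality inequalities at two values of $\ell$ shows that the maximizing $x$ is nondecreasing in $\ell$. Thus all maximizers satisfy $\phi\ge\phi_+$ for $\ell<2b_1$, and $\phi\le\phi_-$ for $\ell>2b_1$. This gives the upper bound on $\limsup\mathcal A(R_2)$.

By compactness, the maximizers converge to $\phi_+$ as $\ell\uparrow2b_1$, and to $\phi_-$ as $\ell\downarrow2b_1$. Fixed values of $\ell$ on either side therefore give the matching lower bound.

**Part (c).** By (3.1), the derivative of $H_t$ with respect to $x$ at $x_t^*\in(0,1)$ is $-1/(1-c)$. If $\boldsymbol\phi^*$ were a maximizer, then $\ell$ would be finite and, for every $t$,

$$\frac1{1-c}=\frac{\ell r}2\Big\{\sum_{t'}\pi_{t'}(x_{t'}^*)^{r/2}\Big\}(x_t^*)^{r/2-1}.$$

This is impossible for $r<2$, because $x_t^*$ is strictly decreasing in $\nu_t$. Compactness of the range $[0,\infty]$ of $\ell$ gives the strict gap.

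Finally, $D_t>1$, so (a) applies to every network when $c\ge1/2$. When $c<1/2$, part (b) applies for small $\nu$. ∎

### B.4 Proof of Theorem 3.3

**Part (a).** Let $g_t^0$ denote $g_t$ with $c=0$. Since $|\sqrt{A(z)}-\sqrt s|\le2\sqrt c$ and $a_t^2\le2/\pi$, we have $|g_t-g_t^0|\le3\sqrt c$.

For $s+w=Y$, the Cauchy–Schwarz inequality gives

$$\sqrt{(1-a_t^2s)(1-\gamma w)}-\sqrt{a_t^2\gamma sw}\ge\sqrt{(1-a_t^2Y)(1-\gamma Y)},$$

with equality for a suitable split of $Y$. The left side is $(1-g_t^0)^{1/2}$. Taking $Y=1-x$, we obtain

$$g_t^0(z)\le1-(1-a_t^2+a_t^2x)(1-\gamma+\gamma x)\le1-(1-a_t^2)(1-\gamma)-\mu x,$$

with equality throughout at some point with $x=0$. Comparing with these points shows that every $\mathbf z\in\mathcal Z_\lambda$, $\lambda<\infty$, satisfies

$$\mu\bar x\le\frac\lambda2\bar x^2+6\sqrt c,\qquad\text{where }\ 6\sqrt c<\frac{\mu^2}{16}.$$

For $\lambda\le4$, this excludes $\bar x\in[\mu/8,\mu/4]$. For $\lambda=0$, it gives $\bar x<\mu/16$. For $\lambda\ge4$, comparison with $x_t\equiv1$ gives $\bar x^2\ge1/2$.

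By Theorem 3.1 and a subsequence argument, all finite-sample maximizers eventually avoid the interval. They lie below it at $\lambda=0$ and above it at $\lambda=4$. Consider the set of $\lambda\in[0,4]$ that admit a maximizer below the interval, and the set of those that admit one above it. These sets are closed, nonempty, and cover $[0,4]$, so they intersect.

**Part (b).** By Lemma A.1, the root objective is strictly concave. This gives uniqueness and continuity. Let $\mathbf z$ maximize the squared objective at $\lambda<\infty$. For every $\mathbf z'$,

$$\sum_t\pi_tg_t(z_t')+\lambda\bar x\bar x'\le\sum_t\pi_tg_t(z_t')+\frac\lambda2(\bar x'^2+\bar x^2)\le\sum_t\pi_tg_t(z_t)+\lambda\bar x^2 .$$

Thus $\mathbf z$ maximizes the root objective at $\lambda\bar x$. The two paths also agree at $\lambda=\infty$.

**Part (c).** Let $\epsilon=a/\sqrt\gamma\to0$. Any maximizer optimizes $g$ at its own value of $x$. With $\sin\alpha=a\sqrt{A(z)}$ and $\sin\omega=\sqrt{\gamma w}$, the Lagrange condition in $(\sqrt s,\sqrt w)$ is

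$$\sqrt s=\epsilon\sqrt{(1-c)w}\ \frac{\cos\omega}{\cos\alpha}.$$

Hence $\sqrt A\le\sqrt{c(1-w)}+O(\epsilon\sqrt w)$. Since $\lambda=\infty$ already gives $A=c$, only maximizers with $w=O(\epsilon^2)$ matter. Writing $w=\epsilon^2v^2$ with $v\ge0$ bounded, we find

$$A=c+\epsilon^2\{(1-c)^2-(1-c-\sqrt c\,v)^2\}+o(\epsilon^2).\tag{B.6}$$

When $w\to0$ and $s=O(\epsilon^2w)$, both objectives equal a constant plus

$$\{1+o(1)\}\,\gamma(\epsilon\sqrt c+\sqrt w)^2-\{1+o(1)\}\,\lambda w .$$

So if $\lambda\to\lambda_0\in(\gamma,\infty]$, maximizers with $w\to0$ satisfy $v\to\sqrt c\,\gamma/(\lambda_0-\gamma)$.

It remains to decide when $w\to0$. As $a\to0$, we have $g\to\gamma w$ uniformly.

- The root objective, maximized at fixed $x$, tends to $\gamma(1-x)+\lambda_0x$. Thus $w\to0$ for every $\lambda_0>\gamma$, and every $v>0$ is reached.
- The squared objective tends to $\gamma(1-x)+\lambda_0x^2/2$. Thus $w\to0$ if $\lambda_0>2\gamma$, and only if $\lambda_0\ge2\gamma$. Every $v\in(0,\sqrt c)$ is reached, and no $v>\sqrt c$ is.

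Maximizing (B.6) over these two ranges gives the stated expansions. ∎
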